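# O-D Matrix Adjustment from Randomly Located Counts in Congested Networks: A Global Error Bound of Optimal Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately the flows on all links of a congested network can be recovered by adjusting a positive prior O-D matrix to $k$ traffic counts. The true flows are assumed to be a user equilibrium that lies below known bounds. The link costs are separable, continuous, nondecreasing, and Lipschitz up to these bounds. We give a multiplicative method that uses equilibrium assignments and no sensitivity analysis. If the counts are exact and their locations are drawn at random in proportion to explicit congestion weights, its expected cost-weighted squared error, summed over all links, is at most $2TD/(k+1)$. Here $T$ is the sum of the weights and $D$ is the entropy distance between the true and the prior matrix. In the worst case over networks, no procedure improves this bound by more than a factor of four. For convex costs we also treat bounded counts with noise and bias. Finally, for every $k$ we construct a network on which the method reduces the error of the prior by a factor of at least $(k+1)/10$. On this network the global optimum of the usual bilevel model leaves the error almost unchanged, wherever the $k$ counts are placed, and every deterministic procedure retains a constant fraction of it in the worst case.

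**Keywords:** O-D matrix adjustment, equilibrium assignment, bilevel programming, count location, randomized algorithms.

\* \* \* \* \* \* \* \* \*

## 1 Introduction

An origin-destination (O-D) matrix is adjusted to traffic counts so that its assignment will describe the whole network, although only a few links are counted. Van Zuylen and Willumsen (1980) treat this problem for fixed route choice. Under congestion, Nguyen (1977) gives a convex model, which requires the equilibrium travel times of all O-D pairs. With counts on a subset of the links, the matrix adjustment problem (MAP) is usually written as a nonconvex bilevel program (Fisk, 1988; Yang et al., 1992).

Spiess (1990) and Florian and Chen (1992) alternate between an equilibrium assignment and a correction of the matrix in which the path proportions are frozen. Florian and Chen seek a method that is provably convergent, works with link flows and needs few assignments. Their analysis is local. Yang (1995) and Cascetta and Postorino (2001) study alternating schemes as heuristics and as fixed point iterations. Lundgren and Peterson (2008) replace the frozen proportions by a better approximation of the derivative of the equilibrium flows. The textbook of Boyles, Lownes and Unnikrishnan (2025) still recommends heuristics, because the global optimum is out of reach. The location of counts has its own literature, based on covering rules, observability and error measures for a given set of links (Yang and Zhou, 1998; Bianco, Confessore and Reverberi, 2001; Gan, Yang and Wong, 2005). Recent experiments by Li, Chen and Jin (2026) show that a close fit to the counts can coexist with large errors on the other links.

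We know of no earlier method for general congested networks with a proved rate at which the error on the uncounted links decreases as counts are added. This paper gives one. We keep the frozen proportions and, like Spiess, correct the matrix multiplicatively. We measure the residual of a count in travel time, and we use one count at a time, at a randomly drawn location. Under the assumptions of Section 2, chiefly separable nondecreasing costs and known bounds on the true equilibrium flows, the results are as follows.

1. With at most $k$ exact counts, the expected error over all links is at most $2TD/(k+1)$, from any positive prior and on any network. For strictly increasing costs, the iterates of the unending method converge almost surely to a matrix that reproduces every link flow (Theorem 1). For convex costs, the error bound extends to bounded noisy and biased counts, with additional terms and with $k$ counts on average (Theorem 2).
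2. No procedure, even with adaptive counts and unlimited computation, satisfies this bound on all networks with a constant below $1/2$ in place of $2$ (Theorem 3).
3. No bound of this order holds for the exact solution of the bilevel program with a quadratic or entropy prior term, however the counts are located. Nor does one hold for any deterministic procedure (Theorem 4).

Thus, in the worst case, a method with frozen proportions predicts better than the bilevel optimum that such methods were designed to approximate.

The algorithmic ingredients are borrowed. The update and its entropy potential are those of the exponentiated gradient method of Kivinen and Warmuth (1997). Sampling one equation at a time by weight is the idea of Strohmer and Vershynin (2009). Gower, Lorenz and Winkler (2024) analyze related iterations for nonlinear equations, under convexity-type hypotheses or a local cone condition of the kind introduced by Hanke, Neubauer and Scherzer (1995). Monotonicity replaces an exact gradient in the work of Kügler (2003) on elliptic equations and of Juditsky and Nemirovski (2019) on regression. Our starting point is that Wardrop's principle supplies the required inequality globally, provided that residuals are measured in cost and summed over the whole network. Random counts estimate this sum without bias.

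Section 2 states the model and proves this inequality. Section 3 presents the method and its error bounds, and Section 4 contains the lower bounds. A small example and a conclusion follow.

## 2 Analysis of the MAP

Consider a directed network with link set $A$ and O-D pairs $i\in I$. Pair $i$ has a nonempty set $K_i$ of simple paths. Put $\delta_{aq}=1$ if path $q$ contains link $a$, and $\delta_{aq}=0$ otherwise. The link costs are $s(v)=(s_a(v_a))_{a\in A}$.

An *assignment* of a matrix $g\ge0$ is given by path proportions $p_q\ge 0$, with $\sum_{q\in K_i}p_q=1$ for every $i$. They define

$$P_{ai}=\sum_{q\in K_i}\delta_{aq}p_q\in[0,1],\qquad v=Pg,$$

and we require that $p_q>0$ only if $q$ is a shortest path of its pair for the costs $s(v)$. Assignments exist for continuous nondecreasing costs (Beckmann, McGuire and Winsten, 1956). They need not be unique, and any measurable rule may be used to select one.

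Given a prior matrix $\hat g$ and counts $\hat v_a$ on a set $\hat A\subseteq A$, the bilevel model is

$$(P)\qquad \min_{g,v}\ \gamma_1F_1(g)+\gamma_2F_2(v)\quad\text{s.t.}\quad 0\le g\le g^{max},\quad v\text{ is the flow of an assignment of }g .$$

Here $\gamma_1,\gamma_2>0$, and $F_2\ge0$ vanishes when $v_a=\hat v_a$ on $\hat A$. The usual choices of $F_1$ are $\frac12\|g-\hat g\|^2$ and $D(g,\hat g)$, where

$$D(x,y)=\sum_{i\in I}\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big).$$

With the usual conventions at zero, $D$ is nonnegative and lower semicontinuous, and it vanishes only for $x=y$. Florian and Chen (1992) take both $F_1$ and $F_2$ to be sums of squares.

We work under three assumptions.

1. Each $s_a:[0,\infty)\to[0,\infty)$ is known, continuous and nondecreasing. The prior satisfies $\hat g>0$.
2. The true flow $v^*=P^*g^*$ comes from an assignment of an unknown matrix $g^*\ge0$. Numbers $\bar v_a>0$ and $\beta\in(0,1)$ are known such that $v_a^*\le(1-\beta)\bar v_a$ for all $a$.
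3. Numbers $\tau_a\ge0$ are known, with $T=\sum_a\tau_a>0$, such that
$$|s_a(x)-s_a(y)|\le\tau_a\,|x-y|/\bar v_a\qquad\text{for } x,y\in[0,\bar v_a].$$

The bounds $\bar v_a$ concern only the true flows, and they are not imposed in any assignment. For a convex differentiable cost one may take $\tau_a=\bar v_as_a'(\bar v_a)$, the marginal cost toll at volume $\bar v_a$. A link of constant cost may be given $\tau_a=0$.

The error of an estimated flow $v\ge0$ is

$$\mathcal E(v)=\sum_{a\in A}(v_a-v_a^*)\big(s_a(v_a)-s_a(v_a^*)\big).\tag{1}$$

The sum extends over all links, counted or not, and each term is nonnegative. For affine costs with slopes $h_a$ it equals $\sum_ah_a(v_a-v_a^*)^2$. For costs $\psi_a+c_av_a^p$ with $p\ge1$, which include the BPR functions, it is at least $\sum_ac_a(v_a^*)^{p-1}(v_a-v_a^*)^2$. The latter is the sum of the squared relative flow errors, each weighted by the total congestion delay on its link.

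The following inequality is proved by comparing shortest paths in two equilibria, as in the monotonicity results of Hall (1978) and Dafermos and Nagurney (1984).

**Proposition 1** *For any two assignments $v=Pg$ and $v^*=P^*g^*$,*

$$\big(s(v)-s(v^*)\big)\cdot P(g-g^*)\ \ge\ \big(s(v)-s(v^*)\big)\cdot(v-v^*).\tag{2}$$

**Proof.** Let $P_i$ and $P_i^*$ be the columns of $P$ and $P^*$. The left side minus the right side equals

$$\big(s(v)-s(v^*)\big)\cdot(P^*-P)g^*=\sum_ig_i^*\Big[s(v)\cdot(P_i^*-P_i)+s(v^*)\cdot(P_i-P_i^*)\Big].$$

The column $P_i$ is an average of shortest paths for $s(v)$, and $P_i^*$ is an average of shortest paths for $s(v^*)$. Hence both terms in the bracket are nonnegative. □

By (2), the direction $-P^{\top}(s(v)-s(v^*))$ makes an acute angle with $g^*-g$ whenever $\mathcal E(v)>0$. This holds at any distance from $g^*$, whether or not the direction decreases an objective function.

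We split the residual of each link into a bounded part and an overflow part. Put $\bar s_a(x)=s_a(\min(x,\bar v_a))$ and

$$r_a=\bar s_a(v_a)-s_a(v_a^*),\qquad o_a=s_a(v_a)-\bar s_a(v_a).$$

The overflow $o_a\ge 0$ is known without a count. We have

$$\mathcal E(v)=\sum_a r_a(v_a-v_a^*)+\sum_ao_a(v_a-v_a^*),\tag{3}$$

and all terms in both sums are nonnegative. Moreover,

$$\max(v_a,v_a^*)\,|r_a|\le\tau_a|v_a-v_a^*|,\tag{4}$$

$$v_a>\bar v_a\ \Longrightarrow\ v_a-v_a^*\ge\beta v_a .\tag{5}$$

For $v_a\le\bar v_a$, inequality (4) follows from Assumption 3. For $v_a>\bar v_a$, it follows from $v_ar_a\le\tau_av_a(1-v_a^*/\bar v_a)\le\tau_a(v_a-v_a^*)$. Implication (5) follows from Assumption 2.

## 3 The Method

The count locations are drawn independently, link $a$ with probability $\tau_a/T$. This distribution is fixed, so the list of links and their counts can be collected before the computation starts. The method has a step parameter $\lambda\in(0,1]$ and a stopping parameter $\omega\ge0$.

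**The Algorithm**

*Step 1.* Set $g^0=\hat g$ and $l=0$.

*Step 2.* Compute an assignment $v^l=P^lg^l$ and its overflows $o_a$. Put $\theta_a=o_a/\beta$ and $W_l=\omega+T+\sum_a\theta_a$.

*Step 3.* Draw one of the following actions, independently of the unused counts.

- *Stop*, with probability $\omega/W_l$. Return $g^l$ and $v^l$.
- *Count*, with probability $T/W_l$. Take the next link $a$ and its count $\hat v_a$ from the list, and set $z=\lambda\big(s_a(\hat v_a)-\bar s_a(v_a^l)\big)/\tau_a$.
- *Cut link $a$*, with probability $\theta_a/W_l$ for each $a\in A$. Set $z=-\lambda\beta$.

*Step 4.* Set $g_i^{l+1}=g_i^l\exp(zP_{ai}^l)$ for all $i$. Increase $l$ by one and go to Step 2.

Each iteration requires one assignment and one row of $P^l$, which is a select link analysis. A cut uses no count, and it can occur only on a link whose assigned flow exceeds $\bar v_a$.

Counts are called *exact* if $\hat v_a=v_a^*$. More generally, we allow the pairs (link, count) in the list to be independent and identically distributed, with $\hat v_a\in[0,\bar v_a]$. A fixed table of erroneous counts is a special case. For a count on link $a$, let $\xi_a=s_a(\hat v_a)-s_a(v_a^*)$, with $\xi_a=0$ if $\tau_a=0$. Put

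$$b_a=\mathbf E\,\xi_a,\qquad\sigma^2=\sum_{a:\tau_a>0}\frac{\bar v_a}{\tau_a}\,\mathbf E\,\xi_a^2 .$$

Write $D_l=D(g^*,g^l)$, so that $D_0=D(g^*,\hat g)$, and let $\varphi(z)=e^z-1-z$. We use the elementary bounds

$$\varphi(z)\le\frac{z^2}{2}\ \ (z\le0),\qquad\varphi(z)\le\frac{z^2}{2(1-z)}\ \ (0\le z<1),\qquad\varphi(z)\le z^2\ \ (z\le1).\tag{6}$$

Assumption 3 gives $|z|\le1$ in Step 3. Hence $e^{-l}\hat g\le g^l\le e^l\hat g$, and all expectations over finitely many iterations are finite.

**Lemma 1** *An update with link $a$ and step $z$ satisfies*

$$D_{l+1}-D_l\le z\,\big(P^l(g^l-g^*)\big)_a+v_a^l\,\varphi(z).$$

**Proof.** By convexity, $e^{zt}-1\le t(e^z-1)$ for $t\in[0,1]$. Therefore

$$D_{l+1}-D_l=-z(P^lg^*)_a+\sum_ig_i^l\big(e^{zP_{ai}^l}-1\big)\le-z(P^lg^*)_a+v_a^l(e^z-1).$$

Since $v_a^l=(P^lg^l)_a$, this is the stated bound. □

Let $\mathbf E_l$ denote expectation given the run up to Step 2 of iteration $l$. If the action is a stop, put $D_{l+1}=D_l$.

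**Lemma 2** *(a) If the counts are exact and $\lambda=1$, then*

$$W_l\,\mathbf E_l[D_{l+1}-D_l]\le-\tfrac12\,\mathcal E(v^l).$$

*(b) If the costs are convex and $\lambda\le\lambda_0=\min(\frac14,\beta^2)$, then*

$$W_l\,\mathbf E_l[D_{l+1}-D_l]\le-\tfrac\lambda2\,\mathcal E(v^l)+2\lambda^2\sigma^2+\lambda\,b\cdot P^l(g^l-g^*).$$

**Proof.** We omit the index $l$ and average the bound of Lemma 1. After multiplication by $W$, a count on link $a$ has weight $\tau_a$ and step $z=\lambda(\xi_a-r_a)/\tau_a$. A cut of link $a$ has weight $o_a/\beta$ and step $-\lambda\beta$. If $\tau_a=0$, then $r_a=b_a=0$. By Proposition 1, the terms that are linear in $z$ therefore add up to

$$\lambda\sum_a(b_a-r_a-o_a)\big(P(g-g^*)\big)_a\le-\lambda\,\mathcal E(v)+\lambda\,b\cdot P(g-g^*).\tag{7}$$

It remains to bound the terms in $\varphi$. By (5) and (6), a cut contributes

$$\frac{o_a}{\beta}\,v_a\varphi(-\lambda\beta)\le\frac{\lambda^2}{2}\,o_a\beta v_a\le\frac\lambda2\,o_a(v_a-v_a^*).\tag{8}$$

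For a count we treat the two parts separately.

(a) Here $b=0$ and $z=-r_a/\tau_a$. If $v_a\ge v_a^*$, then $z\le0$, and (4) gives $v_a|z|\le v_a-v_a^*$. If $v_a<v_a^*$, then $0\le z\le1-\beta$, and (4) gives $v_a^*z\le v_a^*-v_a$. This is equivalent to $v_az/(1-z)\le v_a^*-v_a$. In both cases (6) yields

$$\tau_av_a\varphi(z)\le\tfrac12\tau_a|z|\,|v_a-v_a^*|=\tfrac12r_a(v_a-v_a^*).$$

Sum this bound and (8) over the links, add (7), and use (3).

(b) If $v_a\le\bar v_a$, then (4), (6) and $\lambda\le\frac14$ give

$$\tau_av_a\varphi(z)\le\frac{2\lambda^2v_a(r_a^2+\xi_a^2)}{\tau_a}\le\frac\lambda2\,r_a(v_a-v_a^*)+2\lambda^2\,\frac{\bar v_a\xi_a^2}{\tau_a}.$$

If $v_a>\bar v_a$, then $z\le0$. Convexity and Assumption 2 give $r_a\ge\beta(s_a(\bar v_a)-s_a(0))$, so $|z|\le\lambda r_a/(\beta\tau_a)$. By (4), (6) and $\lambda\le\beta^2$,

$$\tau_av_a\varphi(z)\le\frac{\lambda^2v_ar_a^2}{2\beta^2\tau_a}\le\frac\lambda2\,r_a(v_a-v_a^*).$$

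Take expectations over the counts and sum as in (a). □

We can now prove the main result. Let $g^{(j)}$ and $v^{(j)}$ be the matrix and the flow of the iteration in which the action *Count* is drawn for the $(j+1)$-th time, before the update. They are computed from the first $j$ counts only.

**Theorem 1** *Suppose that Assumptions 1–3 hold and that the counts are exact. Take $\lambda=1$ and $\omega=0$.*

*(i) The sequence $D(g^*,g^l)$ is a supermartingale. The expected number of cuts in the whole run is at most $2D_0/(\beta^2\min_a\bar v_a)$.*

*(ii) We have $\sum_{j\ge0}\mathbf E\,\mathcal E(v^{(j)})\le2TD_0$. Hence, if $J$ is uniform on $\{0,\dots,k\}$ and independent of the run, the matrix $g^{(J)}$ uses at most $k$ counts and its equilibrium flow satisfies*

$$\mathbf E\,\mathcal E(v^{(J)})\le\frac{2\,T\,D(g^*,\hat g)}{k+1}.\tag{9}$$

*It is obtained with at most $k+1$ assignments, plus one for each cut.*

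*(iii) If all costs are strictly increasing, then almost surely $g^l$ converges to a matrix whose equilibrium flow equals $v^*$ on every link.*

**Proof.** Lemma 2(a) shows that $D_l$ is a supermartingale. Summing its inequality and using $D_l\ge0$, we obtain

$$\sum_{l\ge0}\mathbf E\,\frac{\mathcal E(v^l)}{W_l}\le2D_0.\tag{10}$$

By (5), $\theta_a\bar v_a\le o_a(v_a^l-v_a^*)/\beta^2$. By (3), the conditional probability of a cut at iteration $l$ is thus at most $\mathcal E(v^l)/(W_l\,\beta^2\min_a\bar v_a)$. Together with (10), this proves (i). In particular, almost surely there are finitely many cuts, and every $v^{(j)}$ is defined.

Iteration $l$ is a count with conditional probability $T/W_l$. Hence

$$\sum_{j\ge0}\mathbf E\,\mathcal E(v^{(j)})=\sum_{l\ge0}\mathbf E\Big[\frac{T}{W_l}\,\mathcal E(v^l)\Big]\le2TD_0,$$

which proves (ii).

For (iii) we use the standard argument for stochastic Fejér sequences (Combettes and Pesquet, 2015), adapted to the entropy distance. By (i) and (ii), $\mathcal E(v^l)\to0$ almost surely. As the costs are strictly increasing, $v^l\to v^*$.

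Let $S$ be the set of matrices that have an assignment with flow $v^*$. Choose a countable set $Q\subseteq S$ which, for each possible support, is dense among the elements of $S$ with that support. Lemma 2(a) holds with any $x\in S$ in place of $g^*$. By the convergence theorem for nonnegative supermartingales, almost surely $D(x,g^l)$ has a finite limit for every $x\in Q$. It follows that $g^l$ is bounded.

Let $g'$ and $g''$ be cluster points of $g^l$. The path proportions lie in a compact set and the costs are continuous, so a limit of assignments is an assignment. Thus $g'\in S$. For $x\in Q$ with the same support as $g'$,

$$D(x,g'')\le\lim_lD(x,g^l)=D(x,g').$$

Letting $x$ tend to $g'$ gives $D(g',g'')=0$, by lower semicontinuity. Hence $g'=g''$. □

The network enters (9) only through $T$, and the method does not need to know $D_0$. To interpret the bound, take affine costs, a common bound $\bar v$, and $\tau_a=\bar vh_a$. Let $G=\sum_i\hat g_i$. Then (9) reads

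$$\mathbf E\sum_a\frac{\tau_a}{T}\Big(\frac{v_a^{(J)}-v_a^*}{\bar v}\Big)^2\le\frac{\rho^2}{\kappa},\qquad\rho^2=\frac{2D_0}{G},\qquad\kappa=\frac{(k+1)\bar v}{G}.\tag{11}$$

For small errors, $\rho$ is approximately the trip-weighted root mean square relative error of the cells of the prior. When volumes are of the order of $\bar v$, the number $\kappa$ is roughly the number of counters passed by an average trip. The guaranteed accuracy depends on this number and not on the fraction of the links that are counted.

We turn to inexact counts. Let $G^*=\sum_ig_i^*$, and let $B$ be an upper bound on $|\sum_a\delta_{aq}b_a|$ over all paths $q$.

**Theorem 2** *Suppose that Assumptions 1–3 hold, that the costs are convex, and that the pairs (link, count) are independent and identically distributed with $\hat v_a\in[0,\bar v_a]$. Let $k\ge1$ and $\omega=T/k$, and let $0<\lambda\le\lambda_0$ satisfy $2\lambda kB\le T$. Then the algorithm stops almost surely, uses $k$ counts on average, and returns a flow $v$ with*

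$$\mathbf E\,\mathcal E(v)\le\frac{2TD_0}{\lambda k}+4\lambda\sigma^2+\frac{2\lambda kG^*B^2}{T}.\tag{12}$$

*In particular, if $\bar D\ge D_0$ and $\bar D>0$, a suitable choice of $\lambda$ gives*

$$\mathbf E\,\mathcal E(v)\le\frac{2T\bar D}{\lambda_0k}+6\sigma\sqrt{\frac{T\bar D}{k}}+4B\Big(\bar D+\sqrt{G^*\bar D}\Big).\tag{13}$$

**Proof.** By the convexity inequality used in Lemma 1, a cut lowers the total demand by at least $(1-e^{-\lambda\beta})\min_a\bar v_a$. So there cannot be infinitely many consecutive cuts. An action other than a cut is a stop with probability $1/(k+1)$. The stopping iteration $L$ is therefore almost surely finite, and the number of counts is geometric with mean $k$.

For scalars $x\ge0$, $y>0$ and $|t|\le\frac12$, we have

$$0\le D(x,(1-t)y)=D(x,y)-t(y-x)-x\big(t+\ln(1-t)\big),$$

and $-t-\ln(1-t)\le t^2$. Hence $t(y-x)\le D(x,y)+xt^2$. Apply this with $x=g_i^*$, $y=g_i^l$ and $t=\lambda\,b\cdot P_i^l/\omega$, for which $|t|\le\lambda kB/T\le\frac12$. Summing over $i$ gives

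$$\lambda\,b\cdot P^l(g^l-g^*)\le\omega D_l+\lambda^2kG^*B^2/T.$$

Put $c=2\lambda^2\sigma^2+\lambda^2kG^*B^2/T$ and $X_l=\omega D_l-\frac\lambda2\mathcal E(v^l)+c$. By Lemma 2(b), $\mathbf E_l[D_{l+1}-D_l]\le X_l/W_l$. The stop has conditional probability $\omega/W_l$, so for every $n$,

$$\mathbf E\big[1_{L<n}D_L\big]-D_0\le\mathbf E\,D_{\min(n,L)}-D_0\le\sum_{l<n}\mathbf E\Big[1_{L\ge l}\frac{X_l}{W_l}\Big]=\frac1\omega\,\mathbf E\big[1_{L<n}X_L\big].$$

The terms in $D_L$ cancel, which leaves $\frac\lambda2\mathbf E[1_{L<n}\mathcal E(v^L)]\le\omega D_0+c$. Letting $n\to\infty$ proves (12).

For (13), take

$$\lambda=\min\Big\{\lambda_0,\ \frac{T}{2kB},\ \frac1\sigma\sqrt{\frac{T\bar D}{k}},\ \frac{T}{kB}\sqrt{\frac{\bar D}{G^*}}\Big\},$$

omitting any entry with a zero denominator. In the first term of (12), bound $1/\lambda$ by the sum of the reciprocals of the entries. In the second and third terms, bound $\lambda$ by the third and fourth entries respectively. □

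## 4 Limits of Other Methods

A *procedure* knows the network, the costs, the prior and the constants of Assumptions 2 and 3. It observes the exact true flow on at most $k$ links, each of which may be chosen in view of the earlier counts. It then returns any vector $w\ge0$ of link flows. Its computing time is unrestricted. In the constructions below, a *connector* is a link of zero cost, with $\tau_a=0$. Connectors may be counted.

The first result shows that (9) is sharp up to a factor of four. This remains so when the fraction of counted links is arbitrarily small and the number $\kappa$ in (11) is arbitrarily large.

**Theorem 3** *For every integer $r\ge2$ and every $\epsilon>0$, there are an acyclic network with affine costs, a prior $\hat g$, constants $\bar v,\beta,\tau_a$ as in Section 2, a number $\bar D>0$ and an integer $k$ with the following property. For every procedure, randomized or not, some $g^*$ satisfies Assumption 2, $D(g^*,\hat g)\le\bar D$ and*

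$$\mathbf E\,\mathcal E(w)\ge\Big(\frac12-\epsilon\Big)\frac{T\bar D}{k+1}.$$

*Moreover, $\kappa\ge r/2$, and $k$ is at most $\epsilon$ times the number of links with nonconstant cost.*

**Proof.** Let $N$ be a large even integer and let $\eta\in(0,1)$ be small. For each $x\in\{1,\dots,N\}^r$, create a link $a_x$ with its own end nodes and with cost $s(v)=v$. Join the head of $a_x$ to the tail of $a_y$ by a connector whenever $y$ is obtained from $x$ by increasing one coordinate by one.

Each of the $n=rN^{r-1}$ axis-parallel lines of the grid defines an O-D pair, from the tail of its first link to the head of its last link. Coordinates cannot decrease along a path, so each pair has exactly one path. The flows on the links $a_x$ are therefore $Mg$, where $M$ is the point-line incidence matrix.

We have $MM^\top=N\sum_{j=1}^r\Pi_j$, where $\Pi_j$ averages over the $j$-th coordinate. The $\Pi_j$ are commuting orthogonal projections, and their common kernel has dimension $(N-1)^r$. Thus the row space $V$ of $M$ has dimension $d=N^r-(N-1)^r$, and

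$$\|Mx\|^2\ge N\|x\|^2\qquad\text{for }x\in V.\tag{14}$$

Put $k=n/2$. Then $k/d\to\frac12$ and $k/N^r\to0$ as $N\to\infty$.

Let $\hat g=\mathbf 1$ and $g^*=\mathbf 1+\zeta$, where $\zeta$ is uniform on the sphere of radius $\eta$ in $V$. The assumptions hold with $\beta=\eta$, with $\bar v=r(1+\eta)/(1-\eta)$ on all links, and with $\tau_{a_x}=\bar v$. Thus $T=N^r\bar v$ and $\kappa\ge r/2$. By Taylor's formula, $D(g^*,\hat g)\le\bar D=\eta^2/(2(1-\eta))$.

We use a standard average case argument (see Traub, Wasilkowski and Woźniakowski, 1988). After conditioning on its random choices, we may assume that the procedure is deterministic. Each count reveals a linear function of $\zeta$. By orthogonalizing, and by revealing additional directions if necessary, we may assume that the procedure observes $u_1\cdot\zeta,\dots,u_k\cdot\zeta$ for adaptively chosen orthonormal vectors $u_j\in V$.

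Given the first $j$ observations, the component of $\zeta$ orthogonal to $u_1,\dots,u_j$ is uniform on a sphere centred at zero in a space of dimension $d-j$. Its conditional mean is zero, and the next observation removes on average the fraction $1/(d-j)$ of its squared norm. Consequently, every estimate $x$ of $\zeta$ satisfies

$$\mathbf E\|x-\zeta\|^2\ge\eta^2(1-k/d).$$

Choose $x\in V$ so that $Mx$ is the orthogonal projection of $(w_{a_y})_y-M\mathbf 1$ onto the range of $M$. Then $\mathcal E(w)\ge\|M(x-\zeta)\|^2$, and (14) gives

$$\mathbf E\,\mathcal E(w)\ge N\eta^2\Big(1-\frac kd\Big)=\Big(1-\frac kd\Big)\frac{(1-\eta)^2}{1+\eta}\cdot\frac{T\bar D}{k}.$$

Some value of $\zeta$ gives at least this average. It remains to take $\eta$ small and $N$ large. □

The next construction uses route choice. A very small change of the prior can divert traffic onto the counted links and reproduce their counts, while most other flows stay wrong.

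**Theorem 4** *For every $k\ge1$ and $\epsilon>0$, there are an acyclic network with affine costs and matrices $\hat g$ and $g^*$ that satisfy Assumptions 1–3, such that the equilibrium flow of $\hat g$ has error $\mathcal E_0>0$ and the following hold for exact counts.*

*(i) The estimate of Theorem 1 has expected error at most $10\,\mathcal E_0/(k+1)$.*

*(ii) For every set $\hat A$ of at most $k$ links, every global solution $(g,v)$ of $(P)$ has $\mathcal E(v)\ge(1-\epsilon)\mathcal E_0$. Here $F_1$ is $\frac12\|g-\hat g\|^2$ or $D(g,\hat g)$. The function $F_2$ and the positive weights are arbitrary as in Section 2, and $g^{max}$ is any bound with entries at least $2$.*

*(iii) Every deterministic procedure has error at least $(\frac14-\epsilon)\mathcal E_0$ for some true matrix $\tilde g$ that satisfies Assumption 2 and $D(\tilde g,\hat g)\le D(g^*,\hat g)$.*

**Proof.** Put $m=k+1$, and let $n\ge3m$ be large.

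*The network.* The *main road* is a directed path of $n^2$ links $e_{ij}$, $1\le i,j\le n$, in any order. Each has cost $4n/m+2+v$. The *through pair* travels from its first node to its last node.

We attach $m$ copies of the following *side system*, which have no links in common. A copy has a hub, $n$ links $R_i$ that enter the hub from distinct nodes, and $n$ links $C_j$ that leave it towards distinct nodes. These $2n$ *side links* have cost $v/m$. The copy has two kinds of O-D pairs, each pair with its own origin node and destination node.

- For each side link there are $n$ *background pairs*. A connector joins the origin to the tail of the link, and another joins the head of the link to the destination.
- For each $(i,j)$ there is one *local pair*. Connectors join its origin to the tails of $e_{ij}$ and $R_i$, and join the heads of $e_{ij}$ and $C_j$ to its destination.

The network is acyclic. A local pair has exactly two paths, one over $e_{ij}$ and one over $R_i$ and $C_j$. Every other pair has one path.

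Let $\hat g=\mathbf 1$. Let $g^*$ equal $2$ for the through pair and $1$ for all other pairs. For both matrices, all local pairs use the side links. Indeed, each side link then carries $2n$, so the side route costs $4n/m$, while a main link costs at least $4n/m+3$. The equilibrium flow $v^0$ of $\hat g$ is $1$ on the main links, and $v^*$ is $2$ there. The two flows agree on all other links.

Write $|x|_s^2=\sum_ah_ax_a^2$, where $h_a$ is the slope of $s_a$. Then $\mathcal E(v)=|v-v^*|_s^2$ and $\mathcal E_0=n^2$.

Take $\beta=\frac14$, with $\bar v_a=4n$ on the side links and $\bar v_a=4$ elsewhere, and let $\tau_a=h_a\bar v_a$. Then

$$T=4n^2+2nm\cdot\frac{4n}{m}=12n^2,\qquad D(g^*,\hat g)=2\ln2-1.$$

Since $24(2\ln2-1)<10$, Theorem 1 gives (i).

*Matrices close to the prior have a large error.* Let $v=Pg$ be any assignment, and put $\Delta=g-\hat g$. Apply Proposition 1 to the assignments of $g$ and $\hat g$. With the Cauchy–Schwarz inequality, it gives $|v-v^0|_s\le|P\Delta|_s$.

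If $n_a$ pairs can use link $a$, then $(P\Delta)_a^2$ is at most $n_a$ times the sum of the squared entries of $\Delta$ for these pairs. We have $n_a=m+1$ on the main links and $n_a=2n$ on the side links. In the resulting bound on $|P\Delta|_s^2$, the coefficient of the through pair is $(m+1)n^2$. That of a local pair is $m+1+4n/m$, and that of a background pair is $2n/m$. The first is the largest, so

$$|v-v^*|_s\ge|v^0-v^*|_s-|v-v^0|_s\ge n\big(1-\sqrt{m+1}\,\|g-\hat g\|\big).\tag{15}$$

*A matrix close to the prior reproduces the counts.* Let $|\hat A|\le k$. Some copy of the side system, including its connectors, contains no link of $\hat A$. Fix such a copy. Let $X$ and $Y$ be the sets of first and second indices of the main links in $\hat A$. Then $|X|,|Y|\le k$.

Obtain $g'$ from $\hat g$ by changing background demands in this copy only. Raise the total background demand of each $R_i$, $i\in X$, by $2m+|Y|$, and that of each $C_j$, $j\in Y$, by $2m+|X|$. Spread each increase equally over the $n$ background pairs of the link. Each increase is at most $3m$, so $g'\le2\cdot\mathbf 1$ and

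$$\|g'-\hat g\|^2\le18km^2/n.\tag{16}$$

Send the local pairs $(i,j)\in X\times Y$ of this copy over the main road, and all other local pairs over their side routes. In the chosen copy, the links $R_i$, $i\in X$, and $C_j$, $j\in Y$, then carry $2n+2m$ and cost $2n/m+2$. All other side links carry $2n$. The link $e_{ij}$ carries $2$ if $(i,j)\in X\times Y$, and $1$ otherwise.

For a diverted pair, both routes cost $4n/m+4$. For any other local pair, the side route costs at most $4n/m+2$ and the main link costs at least $4n/m+3$. This flow $v'$ is therefore an equilibrium. It satisfies the bounds of Assumption 2, since $2n+2m\le3n$. It equals $v^*$ on the counted main links and on all the other copies. Hence $v'=v^*$ on $\hat A$.

*Proof of (ii).* The point $(g',v')$ is feasible for $(P)$, and $F_2(v')=0$. Thus every global solution $(g,v)$ has $F_1(g)\le F_1(g')$. Both choices of $F_1$ have the form $\sum_i\psi(g_i)$, where

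$$\tfrac14\min\{(x-1)^2,1\}\le\psi(x)\le(x-1)^2\qquad\text{for }x\ge0.$$

By (16), $F_1(g)\le18km^2/n$. For $n>72km^2$, this forces $|g_i-1|<1$ for all $i$, and hence $\|g-\hat g\|^2\le72km^2/n$. By (15), $\mathcal E(v)\ge(1-\epsilon)n^2$ once $n$ is large enough in terms of $k$ and $\epsilon$.

*Proof of (iii).* Run the procedure with the true matrix $g^*$. Let $\hat A$ be the set of links that it counts and let $w$ be its output. Construct $g'$ for this set. When the true matrix is $g'$ and the true flow is $v'$, the procedure sees the same counts and again returns $w$.

By (15) and (16), $|v'-v^*|_s\ge(1-o(1))n$ as $n\to\infty$, uniformly in $\hat A$. One of $|w-v^*|_s$ and $|w-v'|_s$ is at least half of this distance. Finally, $D(g',\hat g)\le18km^2/n\le D(g^*,\hat g)$ for large $n$. So either $\tilde g=g^*$ or $\tilde g=g'$ has the required properties. □

Part (ii) holds for every set $\hat A$. It therefore also applies when $(P)$ is given the same random counts as the algorithm.

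## 5 A Numerical Example

The network of Braess (1968) shows the effect of measuring the residuals in cost. There is one O-D pair, from node 1 to node 4, with $g^*=2.4$ and $\hat g=0.8$. Table 1 gives the data.

| link | cost | flow of $\hat g$ | true flow |
|---|---|---|---|
| (1,2) | $v$ | 0.8 | 1.2 |
| (1,3) | 1 | 0 | 1.2 |
| (2,3) | 0 | 0.8 | 0 |
| (2,4) | 1 | 0 | 1.2 |
| (3,4) | $v$ | 0.8 | 1.2 |

*Table 1: Costs and equilibrium flows.*

Suppose that all five links are counted exactly. For $g<1$, the derivative of the least squares objective of Florian and Chen (1992) is

$$(g-0.8)+2(g-1.2)+g.$$

It vanishes at $g=0.8$, so their algorithm stops at the prior. This point is a strict local minimum with value $1.92$, whereas the value at $g^*$ is $1.28$. Exact derivatives would not help. The same happens if a small common slope is added to all costs to make them strictly increasing.

For the method of Section 3, take $\bar v_a=1.5$, $\beta=0.2$, $\lambda=1$ and $\omega=0$. Only the links (1,2) and (3,4) are sampled, each with $\tau_a=1.5$. They carry the same flow $x$, which is $g$ for $g\le1$, $1$ for $1\le g\le2$, and $g/2$ for $g\ge2$. No cut occurs, and the iteration is

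$$g\leftarrow g\exp\Big(\frac{x(1.2-x)}{1.5\,g}\Big).$$

| iteration | 0 | 1 | 4 | 7 | 8 | 10 | 12 | 16 |
|---|---|---|---|---|---|---|---|---|
| $g$ | 0.800 | 1.044 | 1.468 | 1.885 | 2.023 | 2.244 | 2.341 | 2.392 |
| $\mathcal E$ | 0.320 | 0.080 | 0.080 | 0.080 | 0.071 | 0.012 | 0.002 | 0.000 |

*Table 2: Iterates of the method.*

On the interval $1<g<2$ the error is constant, so its exact gradient is zero. The direction given by the frozen proportions still points to $g^*$, as Proposition 1 guarantees.

## 6 Conclusion

Under Assumptions 1–3, an adjustment method with frozen path proportions, residuals measured in cost and randomly located exact counts has a global error bound on all links. The bound is optimal up to a factor of four in the worst case over networks. Neither the exact bilevel optimum with the usual prior terms nor any deterministic procedure has a guarantee of this order.

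Apart from continuity, Theorems 1 and 2 use the route choice model only through the inequality $(s(v)-s(v^*))\cdot(P_i^*-P_i)\ge0$. This also holds for logit route choice on fixed path sets, since $P_i$ is then the gradient of a concave function of the link costs. Both theorems therefore carry over to logit equilibrium.

The results have limits. They concern link flows and not the individual cells of the matrix, which counts do not identify in general. They require that every link with flow dependent cost can be sampled, and they do not cover an arbitrary existing set of counters. The lower bounds are proved on constructed networks and do not measure typical performance. We have not shown that the noise and bias terms in (13) are optimal, and the method has not been tested on large networks.
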